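# A Note on the Convergence Order of SQP-Type Methods without Second Derivatives for Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Zhang (2008) proved that the SQP-type method with exact Hessians converges quadratically for nonlinear semidefinite programs, under constraint nondegeneracy and the strong second-order sufficient condition. We extend this theorem to methods that use first derivatives at one new point per iteration and need no second derivatives. The results are local and assume Lipschitz Hessians. The orders are governed by the dimension $m$ of the critical subspace rather than by the number of variables. Under the second-order sufficient condition and the strict Robinson constraint qualification, an SQP-type method with a least-squares Hessian and an accurate initial matrix has R-order at least the positive root of $t^d(t-1)=1$, where $d\le m+3$. With exact Hessians $d=0$, which is the quadratic theorem. Without any constraint qualification, a variant that globally minimizes a model of the Han penalty function on a small ball has R-order at least the positive root of $t^m(t-1)=1/2$. For fixed growth, smoothness and penalty constants, this second bound is uniform in the matrix size. For $m\ge1$, no deterministic first-order method has a higher uniform order.

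## 1. Introduction

This note concerns the nonlinear semidefinite program

$$\min f(x)\quad\text{s.t. } h(x)=0,\ g(x)\in\mathcal S^p_+, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathcal S^p$ have locally Lipschitz second derivatives. Here $\mathcal S^p$ is the space of symmetric matrices of order $p$ and $\mathcal S^p_+$ is its positive semidefinite cone.

Fares et al. (2002) [1] and Correa and Ramírez (2004) [2] developed SQP-type methods for (1.1). Wang et al. (2008) [3, Theorem 3.3] proved local quadratic convergence under constraint nondegeneracy and the strong second-order sufficient condition (SSOSC) with the sigma term. It is now known that the second-order sufficient condition (SOSC) and the strict Robinson constraint qualification (SRCQ) suffice; see Bonnans (1994) [4], Ding et al. (2017) [5] and Mohammadi et al. (2019) [6]. Stabilized and Newton-type methods under weakened regularity are studied in [7–9]. These rates rely on second derivatives. For approximate Hessians, Aragón Artacho et al. (2014) [10] proved superlinear convergence of Broyden's method for generalized equations, and Fu and Chen (2020) [11] gave a criterion for superlinear convergence on (1.1). Neither result gives an order above one.

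For an integer $d\ge0$, define $\tau_d>1$ and $\rho_d>1$ by

$$\tau_d^{\,d}(\tau_d-1)=1,\qquad \rho_d^{\,d}(\rho_d-1)=\tfrac12 .$$

Thus $\tau_0=2$, $\tau_1\approx1.618$, $\rho_0=3/2$ and $\rho_1\approx1.366$. Let $m$ be the dimension of the critical subspace, on which [3] imposes the SSOSC. We prove three results.

1. Under the SOSC and the SRCQ, the SQP-type method may use the Hessian of the Lagrangian on any subspace, including $\{0\}$, and fit the rest from earlier steps. Started near the solution and its Hessian, it has R-order at least $\tau_d$ with $d\le\min\{n,m+3\}$ (Theorem 3.3). It needs neither strict complementarity nor rank estimates. The full Hessian gives $d=0$ and the known Q-quadratic rate.
2. Under the SOSC alone, a first-order variant with quadratic models of the constraints has local R-order at least $\rho_m$ (Theorem 3.5). Its constants depend only on $n$, the penalty parameter, and bounds on growth and smoothness. Its subproblems must be solved globally on a small ball.
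3. For $m\ge1$, the order $\rho_m$ is exactly the best that a deterministic first-order method can guarantee with such constants (Theorem 3.6).

When Hessians are missing, the order per iteration is below two. The gain over [3] is in the order per derivative evaluation, and in the hypotheses.

Several of our tools have precedents. For $n$ smooth equations, $\tau_n$ is the classical order of the secant method with points in general position [12]. Griewank et al. (2008) [13] reached it without that assumption by using adjoint information; see [14] for recent unconstrained results. Symmetric least-squares fits of secant equations are due to Gratton et al. (2015) [15] and Scieur et al. (2021) [16]. The determinant argument in Lemma 2.2 is borrowed from regression theory [17]. Anitescu (2002) [18] used exact quadratic constraint models to obtain order $3/2$ for degenerate nonlinear programs. The lower bound uses a resisting oracle in the sense of [19]. To our knowledge, the orders in terms of $m$ for (1.1) and the optimality of $\rho_m$ are new.

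Section 2 contains secant estimates and optimality conditions. Section 3 presents the algorithms and proves the three theorems.

## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm, unless stated otherwise. We write $\mathcal J$ for the derivative, $\Pi_W$ for the orthogonal projector onto a subspace $W$, and $[a]_+=\max\{a,0\}$. A sequence has R-order at least $\tau$ if its errors are eventually at most $\exp(-c\tau^k)$ for some $c>0$. The constant $C$ may change from line to line.

### 2.1. Secant estimates

Given $M_0\in\mathcal S^n$, $\omega>0$, and vectors $s_j\ne0$ and $w_j$, put

$$Q_k(M)=\|M-M_0\|^2+\omega\sum_{j=1}^{k-1}2^{-\min\{j,k-j\}}\frac{\|Ms_j-w_j\|^2}{\|s_j\|^4}. \tag{2.1}$$

**Lemma 2.1.** *Let $M$ minimize $Q_k$ on an affine subspace of $\mathcal S^n$. Suppose this subspace contains $\widehat H$ with $\|\widehat Hs_j-w_j\|\le b\|s_j\|^2$ for all $j<k$. Put $a=(\|\widehat H-M_0\|^2+2\omega b^2)^{1/2}$. Then*

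$$\|M-\widehat H\|\le a,\qquad \|(M-\widehat H)s_j\|\le a\,\omega^{-1/2}\,2^{\min\{j,k-j\}/2}\|s_j\|^2\quad(j<k).$$

*Proof.* The weights $2^{-\min\{j,k-j\}}$ sum to at most $2$, so $Q_k(\widehat H)\le a^2$. Expanding the quadratic $Q_k$ at its minimizer gives

$$Q_k(\widehat H)=Q_k(M)+\|M-\widehat H\|^2+\omega\sum_{j<k}2^{-\min\{j,k-j\}}\frac{\|(M-\widehat H)s_j\|^2}{\|s_j\|^4}.$$

Every term on the right is nonnegative, hence at most $a^2$. □

The next lemma turns such estimates into an order of convergence. It assumes no linear independence.

**Lemma 2.2.** *Let $K\ge1$. For $j\ge2$, let $0<\delta_{j+1}\le\delta_j\le2^{-j}$ and $\eta_j>0$, and let $t_j$ lie in a fixed $r$-dimensional subspace, with $\|t_j\|\le K\delta_j$. Suppose that, for all $k\ge2$ and all real $c_2,\dots,c_{k-1}$,*

$$\delta_{k+1}\le K\Big(\eta_k+\sum_{j=2}^{k-1}2^{k-j}|c_j|\eta_j+\Big\|t_k-\sum_{j=2}^{k-1}c_jt_j\Big\|\Big). \tag{2.2}$$

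*Assume one of the following.*

(i) *$\eta_j=\delta_j^{1+\kappa}$ with $\kappa\in\{1/2,1\}$. In this case put $d=r$.*

(ii) *$\eta_j=\delta_{j-1}^2$ for $j\ge3$. In this case put $\kappa=1$ and $d=r+3$.*

*Let $\tau>1$ solve $\tau^d(\tau-1)=\kappa$. Then there are $C,c>0$, depending only on $K$ and $r$, such that*

$$\delta_{k+d+q}\le e^{Cq^2}\,\delta_k\prod_{j=k}^{k+q-1}\delta_j^{\kappa},\qquad \delta_k\le\exp(-c\tau^k)\qquad(k\ge2,\ q\ge1). \tag{2.3}$$

*The same holds for a finite sequence, for the indices at which it is defined.*

*Proof.* Put $a_j=-\ln\delta_j$, $\Delta_j=a_j-a_{j-1}\ge0$ and $b_j=\ln(\delta_j/\eta_j)$. We first show that, for every $\theta\ge0$ and every interval $W=\{i,\dots,i+\nu-1\}$ with $i\ge2$,

$$\sum_{j\in W}\big[\min\{b_j,\theta\}-\Delta_{j+1}\big]_+\le r\theta+C\nu^2. \tag{2.4}$$

Define

$$\zeta_j=\max\{\eta_j,e^{-\theta}\delta_j\},\qquad v_j=t_j/\zeta_j,\qquad V_k=I+\sum_{i\le j<k}v_jv_j^T.$$

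Fix $k\in W$ and let $u=V_k^{-1}t_k$. Take $c_j=\langle v_j,u\rangle/\zeta_j$ for $i\le j<k$, and $c_j=0$ for $j<i$. Then

$$t_k-\sum_jc_jt_j=u,\qquad \|u\|^2+\sum_jc_j^2\zeta_j^2=\zeta_k^2\,v_k^TV_k^{-1}v_k.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$\frac{\delta_{k+1}}{\zeta_k}\le K2^\nu\big(1+v_k^TV_k^{-1}v_k\big)^{1/2}=K2^\nu\Big(\frac{\det V_{k+1}}{\det V_k}\Big)^{1/2}.$$

The right side is at least $1$, and the logarithm of the left side is $\min\{b_k,\theta\}-\Delta_{k+1}$. At most $r$ eigenvalues of $V_{i+\nu}$ differ from $1$, and each is at most $(1+\nu K^2)e^{2\theta}$. Taking logarithms and summing over $k\in W$ proves (2.4).

The first inequality in (2.3) reads

$$a_{k+d+q}\ge a_k+\kappa\sum_{j=k}^{k+q-1}a_j-Cq^2. \tag{2.5}$$

In case (i), $b_j=\kappa a_j$. Take $W=\{k,\dots,k+r+q-1\}$ and $\theta=\kappa a_{k+q-1}$. Then $\sum_{j\in W}\min\{b_j,\theta\}=\kappa\sum_{j=k}^{k+q-1}a_j+r\theta$, so (2.4) gives (2.5).

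In case (ii), $b_j=a_{j-1}-\Delta_j$. With $\hat a_j=\min\{a_j,2\theta\}$, we claim that

$$\min\{b_j,\theta\}-\min\{\Delta_j,\theta\}\ge\min\{a_{j-1},\theta\}-\Delta_j-(\hat a_j-\hat a_{j-1}). \tag{2.6}$$

This is clear if $b_j\ge\theta$. If $a_j\le2\theta$, it follows from $\hat a_j-\hat a_{j-1}=\Delta_j$. In the remaining case, the left side is at least $a_{j-1}-\Delta_j-\theta$ and the right side is at most this number.

Take $W=\{k+1,\dots,k+r+q+2\}$ and $\theta=a_{k+q-1}$. Each term in (2.4) is at least $\min\{b_j,\theta\}-\min\{\Delta_{j+1},\theta\}$. Shifting the index in the second minimum costs at most $\Delta_{k+d+q}$ in total. Hence, by (2.6), the left side of (2.4) is at least

$$\sum_{j\in W}\min\{a_{j-1},\theta\}-(a_{k+d+q}-a_k)-2\theta=\sum_{j=k}^{k+q-1}a_j+r\theta-(a_{k+d+q}-a_k).$$

This again gives (2.5).

Now fix $C$ as in (2.5) and put $A=4C/\kappa$. Choose $k_0\ge2$ with

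$$k_0\ln2\ge\tau^d+\sup_{q\ge0}\{Cq^2+A(d+q)-2Cq(q-1)\}.$$

We show by induction that $a_{k_0+i}\ge\tau^i+Ai$. For $i\le d$ this follows from $a_{k_0+i}\ge k_0\ln2$. For $i=d+q$ with $q\ge1$, use (2.5) and the identity $\kappa\sum_{j=0}^{q-1}\tau^j=\tau^{d+q}-\tau^d$ to get

$$a_{k_0+i}\ge k_0\ln2+\tau^i-\tau^d+2Cq(q-1)-Cq^2\ge\tau^i+Ai.$$

Since also $a_k\ge1$, we have $a_k\ge\tau^{k-k_0}$ for all $k\ge2$. No step uses an index beyond the one being estimated, so finite sequences are covered. □

### 2.2. Optimality conditions

Write $G=(h,g)$, $\mathcal K=\{0\}\times\mathcal S^p_+$, $y=(\lambda,\mu)$, $z=(x,y)$ and $L(z)=f(x)+\langle y,G(x)\rangle$. A KKT point $\bar z=(\bar x,\bar y)$ satisfies

$$\nabla_xL(\bar z)=0,\qquad \bar y\in N_{\mathcal K}(G(\bar x)),$$

where $N_{\mathcal K}$ is the normal cone. In particular $\bar\mu\preceq0$ and $g(\bar x)\bar\mu=0$. So there is an orthogonal matrix $[P_\alpha\ P_\beta\ P_\gamma]$ with

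$$g(\bar x)=P_\alpha\Lambda_\alpha P_\alpha^T,\qquad \bar\mu=P_\gamma\Lambda_\gamma P_\gamma^T,\qquad \Lambda_\alpha\succ0,\quad\Lambda_\gamma\prec0.$$

Put $P_0=[P_\beta\ P_\gamma]$ and $H=\nabla^2_{xx}L(\bar z)$. The critical cone is $C(\bar x)=\{u:\mathcal JG(\bar x)u\in T_{\mathcal K}(G(\bar x))\cap\bar y^\perp\}$. It lies in the *critical subspace*

$$\mathcal T=\{u:\ \mathcal Jh(\bar x)u=0,\ P_0^T(\mathcal Jg(\bar x)u)P_\gamma=0\},\qquad m=\dim\mathcal T. \tag{2.7}$$

Under nondegeneracy, $\mathcal T=\operatorname{aff}C(\bar x)$ by [20], and $m=n-l-|\beta||\gamma|-|\gamma|(|\gamma|+1)/2$.

**Definition 2.3.** The SRCQ holds at $\bar z$ if

$$\mathcal JG(\bar x)\mathbb R^n+\big(T_{\mathcal K}(G(\bar x))\cap\bar y^\perp\big)=\mathbb R^l\times\mathcal S^p.$$

The SOSC holds at $\bar z$ if

$$\langle u,Hu\rangle-2\big\langle\bar\mu,(\mathcal Jg(\bar x)u)\,g(\bar x)^\dagger(\mathcal Jg(\bar x)u)\big\rangle>0\qquad\forall u\in C(\bar x)\setminus\{0\}, \tag{2.8}$$

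where $\dagger$ denotes the pseudoinverse.

The SSOSC requires (2.8) on all of $\mathcal T\setminus\{0\}$. Nondegeneracy implies the SRCQ, and the SRCQ implies Robinson's constraint qualification. We use the following stability result.

**Proposition 2.4** ([5]). *Let the SRCQ and the SOSC hold at a KKT point $\bar z$. Then $\bar y$ is the only multiplier at $\bar x$. Moreover, there is $C$ such that $\|z-\bar z\|\le C(\|a\|+\|b\|)$ whenever $(z,a,b)$ is close enough to $(\bar z,0,0)$ and*

$$\nabla_xL(z)=a,\qquad y\in N_{\mathcal K}(G(x)+b).$$

As in [2, 3], the Han penalty function is

$$\Theta_\sigma(x)=f(x)+\sigma\|h(x)\|+\sigma[-\lambda_{\min}(g(x))]_+ .$$

Its quadratic growth under the SOSC is classical in substance; see [21]. We also need its faster growth away from $\mathcal T$, so we prove both.

**Proposition 2.5.** *Let the SOSC hold at a KKT point $\bar z$, and let $\sigma>\max\{\|\bar\lambda\|,\operatorname{tr}(-\bar\mu)\}$. Then there are $c_0,R>0$ such that*

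$$\Theta_\sigma(x)-\Theta_\sigma(\bar x)\ge c_0\max\big\{\|x-\bar x\|^2,\ \operatorname{dist}(x-\bar x,\mathcal T)^{4/3}\big\}\quad\text{for }\|x-\bar x\|\le R. \tag{2.9}$$

*Proof.* Put $u=x-\bar x$, $S=-\bar\mu$, $\bar X=g(\bar x)$, $\nu=[-\lambda_{\min}(g(x))]_+$ and $X=g(x)+\nu I\succeq0$. Let $D$ be the left side of (2.9), and let $\sigma_0=\sigma-\max\{\|\bar\lambda\|,\operatorname{tr}S\}>0$. Since

$$f(x)=L(x,\bar y)-\langle\bar\lambda,h(x)\rangle+\langle S,X\rangle-\nu\operatorname{tr}S,$$

we have

$$D\ge\tfrac12\langle u,Hu\rangle+\langle S,X\rangle+\sigma_0(\|h(x)\|+\nu)-C\|u\|^3. \tag{2.10}$$

Suppose that $D\le o(\|u\|^2)$ along a sequence $x\to\bar x$ with $u/\|u\|\to v$. By (2.10), the nonnegative quantities $\langle S,X\rangle$, $\|h(x)\|$ and $\nu$ are $O(\|u\|^2)$. Hence $(X-\bar X)/\|u\|\to A:=\mathcal Jg(\bar x)v$, and $v\in C(\bar x)$.

For $\varepsilon>0$, the relations $X\succeq X(X+\varepsilon I)^{-1}X$ and $S\bar X=0$ give

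$$\langle S,X\rangle\ge\big\langle S,(X-\bar X)(X+\varepsilon I)^{-1}(X-\bar X)\big\rangle .$$

Divide (2.10) by $\|u\|^2$ and pass to the limit. Since $(\bar X+\varepsilon I)^{-1}\succeq P_\alpha(\Lambda_\alpha+\varepsilon I)^{-1}P_\alpha^T$, we get

$$0\ge\tfrac12\langle v,Hv\rangle+\big\langle S,AP_\alpha(\Lambda_\alpha+\varepsilon I)^{-1}P_\alpha^TA\big\rangle .$$

Letting $\varepsilon\downarrow0$ contradicts (2.8). Thus $\|u\|^2\le CD$ near $\bar x$.

Now (2.10) shows that $\langle S,X\rangle$, $\|h(x)\|$ and $\nu$ are $O(D)$. Therefore

$$\|X^{1/2}P_\gamma\|^2=O(D),\qquad \|X^{1/2}P_0\|^2=O(\|u\|+\nu)=O(D^{1/2}),$$

and so $P_0^TXP_\gamma=O(D^{3/4})$. Taylor expansion gives $\mathcal Jh(\bar x)u=O(D)$ and $P_0^T(\mathcal Jg(\bar x)u)P_\gamma=O(D^{3/4})$. As $\mathcal T$ is the common kernel of these two linear maps, $\operatorname{dist}(u,\mathcal T)=O(D^{3/4})$. □

## 3. Convergence analysis of the SQP-type methods

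We first treat the method with linearized constraints. We then remove the constraint qualification and show that the resulting order is optimal.

### 3.1. Local convergence rate

For $x\in\mathbb R^n$ and $M\in\mathcal S^n$, the tangent quadratic problem is

$$\min_s\ \nabla f(x)^Ts+\tfrac12s^TMs\quad\text{s.t. }h(x)+\mathcal Jh(x)s=0,\quad g(x)+\mathcal Jg(x)s\in\mathcal S^p_+. \tag{3.1}$$

Let $\mathcal N\subseteq\mathbb R^n$ be a fixed subspace of directions along which second derivatives are evaluated.

**Algorithm 3.1.**

*Step 1.* Choose $z^1=(x^1,y^1)$, $M_0\in\mathcal S^n$ and $\omega>0$. Set $k:=1$.

*Step 2.* Let $M_k$ minimize (2.1) over all $M\in\mathcal S^n$ such that $Mv=\nabla^2_{xx}L(z^k)v$ for every $v\in\mathcal N$.

*Step 3.* Find a minimum norm stationary point $s_k$ of (3.1) with $(x,M)=(x^k,M_k)$, and any associated multiplier $y^{k+1}$. Set $x^{k+1}:=x^k+s_k$. If $s_k=0$, stop and return $z^{k+1}$.

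*Step 4.* Set $w_k:=\nabla_xL(x^{k+1},y^{k+1})-\nabla_xL(x^k,y^{k+1})$. Increase $k$ by one and go to Step 2.

For $\mathcal N=\mathbb R^n$ this is the iteration of [3, Algorithm 3.1], and $M_0$ and $\omega$ play no role. For $\mathcal N=\{0\}$, each iteration uses only values and first derivatives at one new point. The matrix $M_0$ can be obtained by finite differences, at a one-time cost of $n$ evaluations.

We begin with a single step.

**Lemma 3.2.** *Let the SRCQ and the SOSC hold at a KKT point $\bar z$. There are $\varepsilon_0,C_1>0$ with the following property. If $e:=\|x-\bar x\|\le\varepsilon_0$ and $\|M-H\|\le\varepsilon_0$, then (3.1) has a minimum norm stationary point. For any such point $s$ and any associated multiplier $y^+$, put*

$$x^+=x+s,\qquad \delta^+=\|(x^+,y^+)-\bar z\|,\qquad w=\nabla_xL(x^+,y^+)-\nabla_xL(x,y^+).$$

*Then*

(a) $\delta^+\le e/2\le\|s\|\le3e/2$;

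(b) $\delta^+\le C_1(\|(M-H)s\|+\|s\|^2)$ *and* $\|w-Hs\|\le C_1\|s\|^2$;

(c) $\operatorname{dist}(x^+-\bar x,\mathcal T)\le C_1e^2$, *and this distance is at most $C_1(\delta^+)^2$ if $h$ and $g$ are affine.*

*Proof.* For $(x,M)=(\bar x,H)$, the pair $(0,\bar y)$ is a KKT point of (3.1) at which the SRCQ and the SOSC hold. By Proposition 2.5, $0$ is the unique minimizer of this problem on some closed ball centered at $0$.

Let $(x,M)\to(\bar x,H)$. Under Robinson's constraint qualification, the perturbed problems have feasible points tending to $0$, and the qualification persists near $0$ [21, Theorem 2.87 and Remark 2.88]. Hence their minimizers on the ball tend to $0$ and are eventually stationary.

The multipliers of stationary points $s$ are uniformly bounded for $(x,M,s)$ near $(\bar x,H,0)$. Otherwise normalization would give a nonzero element of $N_{\mathcal K}(G(\bar x))\cap\ker\mathcal JG(\bar x)^*$, which Robinson's qualification excludes. So the set of stationary points is closed near $0$, and a minimum norm stationary point $s$ exists and tends to $0$. Every cluster point of $y^+$ is a multiplier at $\bar x$, hence equals $\bar y$. Thus $\delta^+\to0$.

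The KKT conditions of (3.1) give

$$\nabla_xL(x^+,y^+)=w-Ms,\qquad y^+\in N_{\mathcal K}(G(x^+)+b),$$

where $b=G(x)+\mathcal JG(x)s-G(x^+)=O(\|s\|^2)$. We also have $\|s\|\le e+\delta^+$ and $\|w-Hs\|\le C(e+\delta^+)\|s\|$. Proposition 2.4 yields

$$\delta^+\le C\big(\|(M-H)s\|+(e+\delta^+)\|s\|\big).$$

For small $\varepsilon_0$ the right side is at most $(e+\delta^+)/3$, which proves (a). Then $e+\delta^+\le3\|s\|$, which proves (b).

For (c), put $Y=g(x)+\mathcal Jg(x)s-g(\bar x)$. We have

$$Y=\mathcal Jg(\bar x)(x^+-\bar x)+O(e^2),\qquad \mathcal Jh(\bar x)(x^+-\bar x)=O(e^2),$$

and both remainders vanish if $h$ and $g$ are affine. Complementarity in (3.1) says $(g(\bar x)+Y)\mu^+=0$, so $P_0^TY\mu^+=0$. Consequently

$$P_0^TYP_\gamma\Lambda_\gamma=-P_0^TY(\mu^+-\bar\mu)P_\gamma=O(\|Y\|\delta^+).$$

Since $\Lambda_\gamma$ is invertible, (c) follows from (a) and (2.7). □

The following theorem is our extension of [3, Theorem 3.3].

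**Theorem 3.3.** *Let the SRCQ and the SOSC hold at a KKT point $\bar z$ of (1.1). Put $m'=m-\dim(\mathcal T\cap\mathcal N)$ and*

$$d=\begin{cases}m'&\text{if $h$ and $g$ are affine},\\ \min\{n-\dim\mathcal N,\ m'+3\}&\text{otherwise}.\end{cases}$$

*There is $\varepsilon>0$ such that Algorithm 3.1 is well defined whenever $\|z^1-\bar z\|$, $\|M_0-H\|$ and $\omega$ are at most $\varepsilon$. Either it stops and returns $\bar z$, or both $z^k\to\bar z$ and $x^k\to\bar x$ Q-superlinearly. In the latter case there are $C,c>0$ such that*

$$\|z^{k+d+1}-\bar z\|\le C\|z^k-\bar z\|^2,\qquad \|z^k-\bar z\|\le\exp(-c\,\tau_d^{\,k})\qquad(k\ge2). \tag{3.2}$$

*Proof.* Put $\delta_k=\|z^k-\bar z\|$, $H_k=\nabla^2_{xx}L(z^k)$, $E_k=M_k-H$ and $\Pi=\Pi_{\mathcal N^\perp}$. Near $\bar z$ we have $\|H_k-H\|\le C_2\delta_k$. Take $\varepsilon\le\min\{\varepsilon_0,1/2\}$.

We show by induction that Lemma 3.2 applies at every iteration. Suppose it applies for all $j<k$. Then $\delta_k\le2^{1-k}\varepsilon$, and $\delta_k\le\|s_j\|$ for $j<k$. The matrix

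$$\widehat H_k=H_k+\Pi(H-H_k)\Pi$$

is admissible in Step 2, and $\|\widehat H_k-H\|\le C_2\delta_k$. By Lemma 3.2(b), $\|\widehat H_ks_j-w_j\|\le(C_1+C_2)\|s_j\|^2$ for $j<k$. Lemma 2.1 now gives

$$\|E_k\|\le C_2\varepsilon+\big((1+C_2)^2\varepsilon^2+2(C_1+C_2)^2\varepsilon\big)^{1/2}.$$

This is at most $\varepsilon_0$ for small $\varepsilon$, independently of $k$, so the induction closes. Lemma 2.1 and Step 2 also give, with $C$ depending on $\omega$,

$$\|E_ks_j\|\le C2^{\min\{j,k-j\}/2}\|s_j\|^2\quad(j<k),\qquad \|E_kv\|\le C_2\delta_k\|v\|\quad(v\in\mathcal N). \tag{3.3}$$

If $s_k=0$, then $z^{k+1}=\bar z$ by Lemma 3.2(a). Assume from now on that the algorithm does not stop.

Let $u_k=s_k/\|s_k\|$, and take any subsequence along which $u_k$ converges. For $j<k$ in this subsequence,

$$\|E_ku_k\|\le\varepsilon_0\|u_k-u_j\|+C2^{j/2}\|s_j\|.$$

The right side tends to $0$ as $j\to\infty$, because $\|s_j\|=O(2^{-j})$. By compactness, $E_ku_k\to0$ along the whole sequence. Lemma 3.2 then gives $\delta_{k+1}=o(\|x^k-\bar x\|)$, which proves both superlinear rates.

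For (3.2), consider three choices of $t_j$ and $\eta_j$:

- $t_j=\Pi s_j$ and $\eta_j=\delta_j^2$, with $r=n-\dim\mathcal N$;
- $t_j=\Pi\,\Pi_{\mathcal T}s_j$ and $\eta_j=\delta_{j-1}^2$, with $r=\dim\Pi\mathcal T=m'$;
- if $h$ and $g$ are affine, $t_j=\Pi\,\Pi_{\mathcal T}s_j$ and $\eta_j=\delta_j^2$, with $r=m'$.

In the last two, Lemma 3.2(c) gives $\|s_j-\Pi_{\mathcal T}s_j\|\le C\eta_j$ for $j\ge2$. So in all three, $s_j-t_j$ is the sum of a vector of $\mathcal N$ of norm at most $\|s_j\|$ and a vector of norm at most $C\eta_j$. By (3.3), $\|E_k(s_j-t_j)\|\le C\eta_j$ for $2\le j\le k$. Using (3.3) again, together with Lemma 3.2(b), we obtain

$$\|E_kt_j\|\le C2^{k-j}\eta_j\quad(2\le j<k),\qquad \delta_{k+1}\le C(\|E_kt_k\|+\eta_k).$$

For any real coefficients $c_j$,

$$\|E_kt_k\|\le\sum_j|c_j|\,\|E_kt_j\|+\varepsilon_0\Big\|t_k-\sum_jc_jt_j\Big\|.$$

Hence (2.2) holds. Lemma 2.2, with $q=1$ in its first estimate, proves (3.2). □

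For $\mathcal N=\mathbb R^n$ we have $d=0$, and (3.2) is Q-quadratic convergence. To compare costs, count a Hessian as $n$ evaluations of first derivatives. The quadratic rate then guarantees accuracy $\epsilon$ after $(n+1)\log_2\ln(1/\epsilon)+O(1)$ evaluations. With $\mathcal N=\{0\}$, Theorem 3.3 needs at most

$$\frac{\ln\ln(1/\epsilon)}{\ln\tau_d}+O(1).$$

The leading coefficient is always smaller, since $\tau_d^{\,n+1}\ge\tau_n^{\,n+1}=\tau_n^{\,n}+1>2$. It is also bounded in terms of $m$ alone, by $1/\ln\tau_{m+3}\sim m/\ln m$.

### 3.2. Convergence without a constraint qualification

Without a constraint qualification, (3.1) may be infeasible and the multiplier may not be unique. We therefore fit the curvature of every constraint and work with $\Theta_\sigma$.

Let $\Phi=(f,h,g)$. Give its target space the norm $|a|+\|b\|+\|A\|_2$, where $\|\cdot\|_2$ is the spectral norm. Linear and bilinear maps into this space carry the induced norms. We have $\Theta_\sigma=\Psi\circ\Phi$ with

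$$\Psi(a,b,A)=a+\sigma\|b\|+\sigma[-\lambda_{\min}(A)]_+ .$$

For $\sigma\ge1$, the function $\Psi$ is $\sigma$-Lipschitz.

**Algorithm 3.4.**

*Step 1.* Choose $x^1$, $\sigma\ge1$ and $\omega>0$. For each scalar component $\varphi$ of $\Phi$, take forward differences of $\nabla\varphi$ at $x^1$ with step $\omega$ along the coordinate axes. Let $M_0^\varphi$ be the symmetric part of the resulting matrix. Set $k:=1$.

*Step 2.* For each $\varphi$, minimize (2.1) over $\mathcal S^n$, with $M_0=M_0^\varphi$ and $w_j=\nabla\varphi(x^{j+1})-\nabla\varphi(x^j)$. Let $B_k$ be the symmetric bilinear map with these minimizers as components.

*Step 3.* Let $x^{k+1}$ be a global minimizer, on the ball $\|x-x^1\|\le\omega$, of

$$\Psi\big(\Phi(x^k)+\mathcal J\Phi(x^k)(x-x^k)+\tfrac12B_k(x-x^k,x-x^k)\big). \tag{3.4}$$

*Step 4.* Set $s_k:=x^{k+1}-x^k$. If $s_k=0$, stop. Otherwise increase $k$ by one and go to Step 2.

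Computing $x^{k+1}$ takes $n+k$ evaluations of $(\Phi,\mathcal J\Phi)$ in total, and no multiplier estimate is used. The subproblem (3.4) is generally nonconvex and harder than (3.1). The results below count evaluations, not arithmetic operations.

**Theorem 3.5.** *Let $\sigma\ge1$. Suppose that (2.9) holds for some $m$-dimensional subspace $\mathcal T$, and that $\mathcal J^2\Phi$ is $\Gamma$-Lipschitz on the ball $\|x-\bar x\|\le R$. There are $\varepsilon,c>0$, depending only on $n,\sigma,c_0,\Gamma,R$, with the following property. If $\|x^1-\bar x\|\le\omega\le\varepsilon$, then Algorithm 3.4 can stop only at $\bar x$, and its iterates satisfy*

$$\|x^k-\bar x\|\le\exp(-c\,\rho_m^{\,k})\qquad(k\ge2). \tag{3.5}$$

*In particular, the result applies with the critical subspace (2.7) at every KKT point satisfying the SOSC, provided that $\sigma>\max\{\|\bar\lambda\|,\operatorname{tr}(-\bar\mu)\}$.*

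*Proof.* The last sentence follows from Proposition 2.5. In this proof, all constants depend only on $n,\sigma,c_0,\Gamma,R$.

Take $2\varepsilon\le\min\{R,1\}$. Every point used by the algorithm lies within $2\omega$ of $\bar x$. Put

$$e_k=\|x^k-\bar x\|,\qquad \delta_k=\Big(\frac{\Theta_\sigma(x^k)-\Theta_\sigma(\bar x)}{c_0}\Big)^{1/2},\qquad \eta_k=\delta_k^{3/2},\qquad E_k=B_k-\mathcal J^2\Phi(\bar x).$$

By (2.9),

$$e_k\le\delta_k,\qquad \operatorname{dist}(x^k-\bar x,\mathcal T)\le\eta_k. \tag{3.6}$$

By Taylor's formula, the model (3.4) differs from $\Theta_\sigma(x)$ by at most

$$\tfrac\sigma2\Big(\|E_k(x-x^k,x-x^k)\|+\Gamma\max\{e_k,\|x-\bar x\|\}\,\|x-x^k\|^2\Big).$$

The model value at $x^{k+1}$ is at most the model value at $\bar x$. Writing $u=x^{k+1}-\bar x$, we get

$$\delta_{k+1}^2\le C\big(\|E_k(s_k,s_k)\|+\|E_k(s_k-u,s_k-u)\|+(e_k+e_{k+1})^3\big). \tag{3.7}$$

The right side is at most $C(\|E_k\|+\omega)(e_k+\delta_{k+1})^2$. If $\|E_k\|+\omega$ is small enough, then $\delta_{k+1}\le(e_k+\delta_{k+1})/3$, and hence

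$$\delta_{k+1}\le e_k/2\le\|s_k\|\le3e_k/2. \tag{3.8}$$

Suppose that (3.8) holds at all iterations $j<k$. Let $\xi$ be a linear functional of norm at most $1$ on the target space, and put $\varphi=\xi\circ\Phi$. The minimizer of (2.1) over $\mathcal S^n$ is linear in $(M_0,w_1,\dots,w_{k-1})$. So $\xi\circ B_k$ is the fit that Steps 1 and 2 produce for $\varphi$. The data of this fit satisfy

$$\|M_0^\varphi-\nabla^2\varphi(\bar x)\|\le2\sqrt n\,\Gamma\omega,\qquad \|w_j-\nabla^2\varphi(\bar x)s_j\|\le\Gamma e_j\|s_j\|\le2\Gamma\|s_j\|^2.$$

Apply Lemma 2.1 and take the supremum over $\xi$. This gives

$$\|E_k\|\le C\sqrt\omega,\qquad \|E_k(s_j,\cdot)\|\le C2^{k-j}\delta_j^2\quad(j<k). \tag{3.9}$$

For small $\varepsilon$, induction proves (3.8) and (3.9) at every iteration. In particular, $\delta_k$ is nonincreasing, $\delta_k\le2^{-k}$ for $k\ge2$, and $s_k=0$ exactly when $x^k=\bar x$.

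Next, we have

$$\|E_k(s_k-u,s_k-u)\|\le\|E_k(s_k,s_k)\|+2\|E_k(s_k,\cdot)\|\,\delta_{k+1}+\|E_k\|\,\delta_{k+1}^2.$$

Insert this in (3.7). Young's inequality and the smallness of $\|E_k\|$ let us absorb the terms containing $\delta_{k+1}$, so

$$\delta_{k+1}^2\le C\big(\|E_k(s_k,s_k)\|+\|E_k(s_k,\cdot)\|^2+\eta_k^2\big). \tag{3.10}$$

For $2\le i\le j<k$, the symmetry of $E_k$ lets us apply (3.9) to the later step $s_j$. Hence

$$\|E_k(s_i,s_j)\|\le C2^{k-j}\delta_j^2\delta_i\le C2^{k-j}\eta_i\eta_j,\qquad \|E_k(s_j,\cdot)\|\le C2^{k-j}\eta_j.$$

Given real $c_2,\dots,c_{k-1}$, write

$$s_k=\sum_jc_js_j+v,\qquad S=\sum_j2^{k-j}|c_j|\eta_j.$$

Expanding by bilinearity shows that the first two terms on the right of (3.10) are at most $C(S+\|v\|)^2$.

Finally, put $t_j=\Pi_{\mathcal T}s_j$. By (3.6), $\|s_j-t_j\|\le2\eta_j$, and therefore

$$\|v\|\le\Big\|t_k-\sum_jc_jt_j\Big\|+2\eta_k+2S.$$

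Thus (2.2) holds. Apply Lemma 2.2(i), with $\kappa=1/2$ and $r=m$, to the positive terms of $\{\delta_k\}$. Together with (3.6), this proves (3.5). □

### 3.3. Optimality of the order

A *deterministic first-order method* is any rule that chooses $x^k$ from the problem dimensions and the values of $(\Phi,\mathcal J\Phi)$ at $x^1,\dots,x^{k-1}$. Its output after $k-1$ evaluations may be regarded as $x^k$. We show that no such method improves on $\rho_m$ in Theorem 3.5, even on problems that satisfy all the hypotheses of [3].

**Theorem 3.6.** *Let $m\ge1$ and $0<\omega\le1$. There is $A=A(m,\omega)$ with the following property. For every $K\ge1$ and every deterministic first-order method, there is a problem (1.1) with $n=m+1$ and $l=0$, and a solution $\bar x$ with $\|\bar x\|\le\omega$, such that*

(i) *nondegeneracy and the SSOSC hold at $\bar x$, and the critical subspace has dimension $m$;*

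(ii) *the hypotheses of Theorem 3.5 hold for this subspace, with $\sigma=2$, $c_0=1/8$ and $\Gamma=R=1$;*

(iii) $\|x^k-\bar x\|\ge\exp(-A\rho_m^{\,k})$ *for $k=1,\dots,K$.*

*Proof.* **Parameters.** Fix a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $\|v\|\le1/2$ and $0$ for $\|v\|\ge1$. There is $C_\chi$ such that, for every $a\in\mathbb R^m$, the derivatives of order at most three of $v\mapsto\chi(v)(1+\langle a,v\rangle)^2$ are bounded by $C_\chi\max\{1,\|a\|\}^2$.

Put $\theta_k=2^{-k-6}$. Choose $D>0$ with $40C_\chi e^{-Dk}\le\theta_k^2$ and $400e^{-Dk/2}\le\theta_k$ for all $k\ge1$. Define

$$r_k=\exp\big(-A\rho_m^{\,k}+D(k+m+3)\big)\qquad(k\ge-m),$$

with $A$ so large that $r_{-m}\le\omega/2$ and $r_k\le r_{k-1}/100$ for $k>-m$. Since $2\rho_m^{\,m}(\rho_m-1)=1$, we have

$$r_k^2=e^{-Dk}\,r_{k-1}^2\,r_{k-m-1},\qquad r_k/\theta_k\le r_{k-1}/400\qquad(k\ge1). \tag{3.11}$$

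Let $\mathcal B$ be a finite $r_K$-net of the closed unit ball of $\mathbb R^m$.

**The problem.** Write $x=(u,\xi)\in\mathbb R^m\times\mathbb R$ and $x^k=(u^k,\xi^k)$. We will choose points $b_k^*\in\mathcal B$ and smooth functions $\psi_k$ for $k=1,\dots,K$. The problem is given by

$$f(x)=\xi+\tfrac12\|u\|^2,\qquad g(x)=\operatorname{Diag}\big(\xi-\varphi_b(u)\big)_{b\in\mathcal B^K},$$

$$\varphi_b(u)=\sum_{k:\ b_k=b_k^*}\psi_k(u)-\sum_{k=1}^K\theta_k\|u-b_k\|^2 .$$

The pair $(b_k^*,\psi_k)$ is chosen once $x^k$ is known. The evaluation at $x^k$ is then answered with all later $\psi_i$ omitted. Each $\psi_i$ will vanish, together with its gradient, at $u^1,\dots,u^{i-1}$. Hence all answers are correct for the final problem.

Put $F_0(u)=\frac12\|u\|^2$ and $F_k(u)=F_{k-1}(u)+\psi_k(u)-\theta_k\|u-b_k^*\|^2$. The derivatives of $\psi_k$ of order at most three will be bounded by $\theta_k$. Then $\|\nabla^2F_k-I\|_2\le1/16$, so $F_k$ has a unique minimizer $\bar u_k$, and $\bar u_0=0$.

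We also construct affine functions $\ell_k$ with unit gradients such that

$$\ell_k(u^j)=0\ \ (\max\{1,k-m+1\}\le j\le k),\qquad \ell_k(\bar u_k)\ge3r_k,\qquad \|\bar u_k-\bar u_{k-1}\|\le5r_k. \tag{3.12}$$

For $k=0$, take any such $\ell_0$ with $\ell_0(0)\ge3r_0$. For the indices already constructed, (3.12) implies

$$\|\bar u_i-\bar u_j\|\le r_j\quad(0\le j\le i),\qquad \|\bar u_i-u^j\|\ge\ell_j(\bar u_i)\ge2r_j\quad(1\le j\le i). \tag{3.13}$$

**The inductive step.** Suppose that stages $1,\dots,k-1$ are complete, so that $x^k$ is determined. Define

$$\psi_k(u)=\frac{40r_k^2}{\theta_k}\ \chi\Big(\frac{u-\bar u_{k-1}}{r_{k-m-1}}\Big)\Big(\frac{\ell_{k-1}(u)}{\ell_{k-1}(\bar u_{k-1})}\Big)^2 .$$

This function vanishes to first order at each $u^j$ with $j<k$. Indeed, $\ell_{k-1}(u^j)=0$ if $j\ge k-m$, and $u^j$ lies outside the support if $j<k-m$, by (3.13). By (3.11), the derivatives of $\psi_k$ of order at most three are bounded by

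$$\frac{40C_\chi r_k^2}{\theta_k\,r_{k-1}^2\,r_{k-m-1}}=\frac{40C_\chi e^{-Dk}}{\theta_k}\le\theta_k .$$

Moreover, $\|\nabla\psi_k(\bar u_{k-1})\|\le80r_k^2/(3\theta_kr_{k-1})\le r_k/15$.

Any $m$ points of $\mathbb R^m$ lie on a hyperplane. So we can choose $\ell_k$ satisfying the first condition in (3.12), with its sign fixed so that $\ell_k(\bar u_{k-1})\ge0$. Put $\nu=\nabla\ell_k$. The point $\bar u_{k-1}-2r_k\nu/\theta_k$ lies in the unit ball. Choose $b_k^*\in\mathcal B$ within $r_k$ of it. Then

$$\|\nabla F_k(\bar u_{k-1})+4r_k\nu\|\le r_k/15+2\theta_kr_k\le r_k/8.$$

The Hessian bound and $\nabla F_k(\bar u_k)=0$ give

$$\|\bar u_k-\bar u_{k-1}+\nabla F_k(\bar u_{k-1})\|\le\tfrac1{16}\|\bar u_k-\bar u_{k-1}\|.$$

It follows that $\|\bar u_k-\bar u_{k-1}\|\le5r_k$ and $\|\bar u_k-\bar u_{k-1}-4r_k\nu\|\le r_k$. This proves (3.12) at stage $k$.

**Verification.** Put $\bar u=\bar u_K$, $b^*=(b_1^*,\dots,b_K^*)$, $\bar\xi=\varphi_{b^*}(\bar u)$ and $\bar x=(\bar u,\bar\xi)$. Then (iii) follows from (3.13).

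For each $k$ we have $\|\bar u-\bar u_{k-1}\|\le6r_k$. So at $\bar u$, the cutoff in $\psi_k$ equals $1$ and the quotient of affine functions lies in $[1/2,3/2]$. Also $\|\bar u-b_k^*\|\le3r_k/\theta_k$. Hence

$$\theta_k\|\bar u-b_k^*\|^2\le\frac{9r_k^2}{\theta_k}<\frac{10r_k^2}{\theta_k}\le\psi_k(\bar u)\le r_k .$$

Thus the contribution of the index $k$ to $\varphi_b(\bar u)$ is positive if $b_k=b_k^*$ and nonpositive otherwise. Therefore $\varphi_b(\bar u)<\bar\xi$ for all $b\ne b^*$. We also get $0<\bar\xi\le r_0$, so $\|\bar x\|\le2r_0\le\omega$.

It follows that $g(\bar x)\succeq0$ has exactly one zero diagonal entry. Since $F_K=\frac12\|\cdot\|^2+\varphi_{b^*}$, the gradient of this entry at $\bar x$ is $(\bar u,1)=\nabla f(\bar x)$. So $\bar x$ is a nondegenerate KKT point with Lagrangian $L(x,\bar y)=F_K(u)$, and $\mathcal T=(\bar u,1)^\perp$. The Hessian of this Lagrangian is positive definite on $\mathcal T$, and the sigma term adds a nonnegative quantity. This proves (i).

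For (ii), note that $f$ is quadratic and that $g$ is diagonal, with third derivatives bounded by $\sum_k\theta_k\le1$. So $\Gamma=1$ is admissible. Put $\pi=\xi-\bar\xi+\langle\bar u,u-\bar u\rangle$. Keeping only the entry $b^*$ in the penalty term gives

$$\Theta_2(x)-\Theta_2(\bar x)\ge F_K(u)-F_K(\bar u)+|\xi-\varphi_{b^*}(u)|\ge\tfrac7{16}\|u-\bar u\|^2+|\pi|,$$

where we used $\|\nabla^2\varphi_{b^*}\|_2\le1/16$. If $\|x-\bar x\|\le1$, then $|\pi|\le2$, and so

$$\operatorname{dist}(x-\bar x,\mathcal T)^{4/3}\le|\pi|,\qquad \|x-\bar x\|^2\le3\|u-\bar u\|^2+4|\pi|.$$

Hence (2.9) holds with $c_0=1/8$ and $R=1$. □

Fix $m\ge1$, $n=m+1$, the constants in Theorem 3.6(ii), and a sufficiently small $\omega$. Consider all problems, of any matrix size, that satisfy the hypotheses of Theorem 3.5 with these data and have $\|\bar x\|\le\omega$. By Theorems 3.5 and 3.6, the least number of first-order evaluations with which a deterministic method can guarantee $\|x-\bar x\|\le\epsilon$ on this class is

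$$\frac{\ln\ln(1/\epsilon)}{\ln\rho_m}+O(1)\qquad(\epsilon\downarrow0).$$

The matrix size in Theorem 3.6 grows with $K$. The lower bound therefore concerns uniform guarantees, and it is consistent with Theorem 3.3, whose constants depend on the individual problem. We do not claim that the order $\tau_d$ in Theorem 3.3 is optimal.
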